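\documentclass[11pt]{article}
\usepackage{amsthm, amsmath, amssymb}
\usepackage[margin = 0.9in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\ZZ}{\mathcal{Z}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{A Capacity--Locality Threshold for Residual Training of\\ Operator Networks on Elliptic-type Parametric PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Operator networks can be trained without solution data by minimizing a finite element residual. Their loss of accuracy on fine meshes is usually attributed to ill-conditioned optimization. We prove that for diffusion equations with rough random coefficients there is an obstruction that no optimizer can remove. Consider a network whose output at a point of a $d$-dimensional domain is determined by the coefficient within distance $\rho$ and by a global latent variable of size $n$. This covers the finite element operator network (FEONet), DeepONet, convolutional and graph networks, and Fourier neural operators. Let the coefficient be a lognormal Mat\'ern field of smoothness $s$, and let the residual be measured in a discrete $H^{-t}$ norm. If $s+t\le1$ and $n\rho^d\to0$, then every sequence of networks with bounded loss converges to the zero function. The first condition is sharp, and the second is sharp up to logarithmic factors. The result includes the standard lognormal Darcy benchmark with the usual least-squares loss. For FEONet and $s+t<1$ we find the exact threshold: convergence requires the last hidden layer to be asymptotically as wide as the number of finite element unknowns.
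\end{abstract}

\section{Introduction}

Elliptic partial differential equations (PDEs) with heterogeneous coefficients describe groundwater flow, heat conduction and composite materials. The coefficient is rarely known exactly and is often modeled by a rough random field. The finite element method (FEM) treats each realization reliably, but repeating the computation for many realizations is expensive.

Operator networks such as DeepONet \cite{DON}, PCA-Net \cite{BHKS} and the Fourier neural operator (FNO) \cite{FNO} learn the map from the coefficient to the solution. They are usually trained on precomputed solutions. Physics-informed variants \cite{PIDON,PINO} use the residual of the equation instead. The finite element operator network (FEONet) of Hong, Ko and Lee \cite{HKL} predicts the nodal values of a finite element function and minimizes the Euclidean norm of the Galerkin residual. Since this loss is built on the weak form, it makes sense for every bounded coefficient, and it vanishes exactly at the finite element solution.

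The goal formulated in \cite{HKL} is convergence as the mesh size $h$ tends to zero while the network and the number of input samples grow. Convergence is proved there for fixed $h$, with the force as input, and the experiments show the error rising again on fine meshes. The subsequent analysis \cite{HKL2} gives upper bounds that grow with the condition number of the stiffness matrix. Conditioning is also the prevailing explanation for the difficulty of physics-informed training in general \cite{DBMB}, and Wen, Mishra and Zeinhofer \cite{WMZ} obtain large improvements by preconditioning the residual. Among all maps, the plain and the preconditioned losses have the same minimizer. This leaves a basic question open: if the optimization were carried out exactly, which networks could learn the solution operator from the residual?

In this paper we answer the question for rough diffusion coefficients. The answer depends on two numbers: the \emph{range} $\rho\ge h$ of the local operations of the network, and the \emph{capacity} $n$ of the channel through which it passes global information. No other property of the architecture is used. For a coefficient $a$ of smoothness $s<1$ we show that, with high probability, every output $v$ of the network satisfies
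\begin{equation}\label{intro}
\|\nabla v\|_{L^2}\le C\big(\rho^{1-s}+n^{1/d}\rho\big)\,\|\mathrm{div}_h(a\nabla v)\|_{L^2},
\end{equation}
where $\mathrm{div}_h$ is the finite element divergence. A bounded loss keeps the last factor bounded. Hence, if $n\rho^d\to0$, every network whose loss is no larger than that of the zero network \emph{collapses to zero}, and its relative error tends to $100\%$. This happens to an FNO of any fixed size and to a FEONet of width $o(N)$, where $N$ is the number of finite element unknowns. It also happens at the critical smoothness $s=1$, which is that of the lognormal Darcy benchmark in \cite{BHKS}.

A second contribution is to locate the boundary of this phenomenon. If the residual is measured in $H^{-t}$, collapse occurs for $s+t\le1$, while for $s+t>1$ a capacity independent of $h$ suffices on convex domains. Thus preconditioning changes the limit of the minimizers, and more than $1-s$ derivatives of it are needed. In the rough regime, networks with $n\rho^d$ polylogarithmic in $1/h$ do converge. For a FEONet and $s+t<1$, discarding any fixed fraction of the $N$ output dimensions prevents convergence. We also prove collapse for the empirical loss, once the number of input samples is large compared with the width.

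Several earlier works are related. Luo and Zhou \cite{LZ} show that collocation of the strong residual fails for discontinuous coefficients. There the sampled loss belongs to a different equation, whereas our loss is consistent. The importance of the residual norm is emphasized in \cite{BDO,LCE}. The lower bounds in \cite{LMK,LS} concern the best approximation error of operator networks, which in our setting can be arbitrarily small while the trained network is zero. The effect is akin to locking in the FEM \cite{BS} and to the bias of Bellman residual minimization with a single sampled transition \cite{Baird}. Our proof combines the monotonicity identity of the inverse conductivity problem \cite{KSS,Ike}, single-site perturbations in the spirit of Wegner's estimate \cite{Weg}, and Rademacher complexity. The matching construction follows the iterative localization of Kornhuber and Yserentant \cite{KY}. To our knowledge, inequality \eqref{intro} and the resulting thresholds are new.

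Section \ref{sec:main} describes the networks and states the collapse theorem. Section \ref{sec:further} treats the exact width of FEONet, finitely many samples, and sharpness. Section \ref{sec:concl} concludes, and Appendix \ref{app} contains the proofs.

\section{Operator networks trained on the finite element residual}\label{sec:main}

Let $D\subset\R^d$, $d\ge1$, be a bounded Lipschitz polytope and let $f\in L^2(D)$. We consider
\begin{equation}\label{pde}
-\mathrm{div}(a\nabla u)=f\quad\text{in }D,\qquad u=0\quad\text{on }\partial D,\qquad a=\psi(g).
\end{equation}
The input $g$ is a centered Gaussian random element of $C(\overline D)$, and $\psi\in C^1(\R)$ satisfies $\psi>0$ and $\psi'>0$. The choice $\psi=\exp$ gives lognormal coefficients, and a shifted sigmoid gives uniformly elliptic ones. We write $u=u(g)$ for the weak solution.

\subsection{Model description}

Let $\{\mathcal T_h\}$ be conforming, shape-regular and quasi-uniform triangulations of $D$, with largest element diameter $h\le1$. Let $V_h\subset H^1_0(D)$ be the Lagrange space of a fixed degree $q\ge1$, and $N=\dim V_h\simeq h^{-d}$. Functions in $V_h$ are extended by zero. We write $\|\cdot\|_Q$ for the norm of $L^2(Q)$ and omit $Q=D$. Set
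\[
B_g[v,\phi]=\int_D\psi(g)\nabla v\cdot\nabla\phi,\qquad A_gv=B_g[v,\cdot\,]\in V_h'.
\]
The finite element solution $u_h(g)$ is defined by $A_gu_h=f$ in $V_h'$.

For $0\le t\le1$, let $|\phi|_t=\|\,|\zeta|^t\widehat\phi(\zeta)\|_{\R^d}$, with the unitary Fourier transform. For $r\in V_h'$ and a Borel map $\widehat u:C(\overline D)\to V_h$, define
\begin{equation}\label{loss}
\|r\|_{-t}=\sup_{0\ne\phi\in V_h}\frac{r(\phi)}{|\phi|_t},\qquad
\LL_t(\widehat u)=\E\,\|A_g\widehat u(g)-f\|_{-t}^2 .
\end{equation}
The eigenvalues of the mass matrix are comparable to $h^d$. Therefore $\LL_0$ is equivalent, uniformly in $h$, to $h^{-d}$ times the population loss of \cite{HKL}, which is the mean squared Euclidean norm of the residual vector. Positive $t$ corresponds to preconditioning, and $t=1$ corresponds to weighting by the inverse stiffness matrix of the Laplacian.

\begin{definition}\label{def:net}
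Let $\rho\ge h$ and $n\in\mathbb N$. A Borel map $\Phi:C(\overline D)\to V_h$ is \emph{$\rho$-local} if, for every $x\in D$, the value $\Phi(g)(x)$ depends only on the restriction of $g$ to $\{y\in\overline D:|y-x|\le\rho\}$. A \emph{decoder of range $\rho$ and capacity $n$} is a family $(\Phi_z)_{z\in\ZZ}$ of $\rho$-local maps such that either
\begin{enumerate}
\item[(i)] $\ZZ$ has at most $e^n$ elements, or
\item[(ii)] $\ZZ=\R^n$ and $\Phi_z(g)$ is linear in $z$.
\end{enumerate}
A \emph{network of range $\rho$ and capacity $n$} is a map $\widehat u(g)=\Phi_{z(g)}(g)$, where the encoder $g\mapsto z(g)\in\ZZ$ is an arbitrary Borel map.
\end{definition}

No continuity or bound on computational cost is imposed. For example, the encoder may solve \eqref{pde} exactly, and the local maps may solve arbitrary local problems.

\begin{remark}\label{rem:arch}
The usual architectures fit this description as follows.
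\begin{enumerate}
\item[(a)] A FEONet with an affine output layer and $n-1$ neurons in its last hidden layer takes values in a fixed subspace of $V_h$ of dimension at most $n$. It has range $h$ and capacity $n$, whatever its depth and weights. The same holds for DeepONet and PCA-Net with $n$ basis functions interpolated into $V_h$.
\item[(b)] A convolutional or graph network with $L$ layers, each coupling nodes at distance $O(h)$, has capacity $1$ and range $O(Lh)$.
\item[(c)] For an FNO evaluated at the nodes, let $z\in\R^{n_0}$ collect the Fourier coefficients produced by the spectral convolutions in all layers and channels. With $z$ frozen, the network acts node by node, so it is $h$-local. Its dependence on $z$ is nonlinear, and Theorem \ref{thm:collapse}(b) reduces it to case (i) by rounding.
\end{enumerate}
\end{remark}

\subsection{Analysis under mesh refinement}

\paragraph{Analytic framework}
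Let $\mathcal H$ be the Cameron--Martin space of $g$. For some $s>0$, our only roughness assumption is
\begin{equation}\label{rough}
C_c^\infty(D)\subset\mathcal H\quad\text{and}\quad\|b\|_{\mathcal H}\le C_{\mathcal H}\|b\|_{H^{s+d/2}(\R^d)}\quad\text{for all }b\in C_c^\infty(D).
\end{equation}
It holds for stationary fields whose spectral density is at least $c(1+|\zeta|^2)^{-s-d/2}$. This includes Mat\'ern fields of smoothness $s$, and the exponential covariance with $s=1/2$. The benchmark field of \cite{BHKS} has covariance $(-\Delta+9)^{-2}$ on the unit square, with Neumann conditions. It satisfies \eqref{rough} with $s=1$, since $\|b\|_{\mathcal H}=\|(-\Delta+9)b\|$.

We fix a level $G>0$. Constants $c,C>0$ may depend on $G,D,q,\psi,s,t,C_{\mathcal H}$ and the mesh regularity. They do not depend on $h$, on the network, or on the parameters $\ell,H,\theta$ introduced below. For $\phi\in V_h$,
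\begin{equation}\label{interp}
c\|\phi\|\le|\phi|_t\le\|\phi\|^{1-t}\|\nabla\phi\|^t .
\end{equation}
The second inequality is H\"older's. The first holds because $|\widehat\phi|\le C\|\phi\|$, so that a small ball around the origin carries at most half of $\int|\widehat\phi|^2$. In particular $\LL_t(0)\le C\|f\|^2$. Coercivity and the inverse inequality give
\begin{equation}\label{stab}
c\|\nabla v\|\le\|A_gv\|_{-t}\le Ch^{-1}\|\nabla v\|\qquad\text{for }v\in V_h,\ \|g\|_\infty\le G .
\end{equation}
Our aim is to show that the constant in the first inequality becomes large on the outputs of a network.

\paragraph{Local reciprocity}
Fix a scale $\ell\in[h,1]$. For $k\in\mathbb Z^d$ put $Q_k(\lambda)=\ell k+[-\lambda\ell,\lambda\ell]^d$. We call $Q_k=Q_k(1/2)$ a \emph{cell}, and we call it \emph{interior} if $Q_k^*=Q_k(5)$ is contained in $D$. For $v\in V_h$, $r=A_gv$ and an interior cell, define
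\begin{align*}
R_k&=\sup\{r(\phi):\phi\in V_h,\ \mathrm{supp}\,\phi\subset Q_k^*,\ \|\nabla\phi\|\le1\},\\
R_k^0&=\sup\{r(\phi):\phi\in V_h,\ \mathrm{supp}\,\phi\subset Q_k^*,\ \|\nabla\phi\|\le1,\ \textstyle\int\phi=0\}.
\end{align*}
For fixed $g$, the squares of these quantities are quadratic forms in $v$.

\begin{definition}
Let $0<\theta<1$. An interior cell $Q_k$ is \emph{resolved} for $(g,v)$ if $|g|\le G$ on $Q_k^*$ and
\begin{equation}\label{resolved}
\|\nabla v\|_{Q_k}^2>\theta^2\|\nabla v\|_{Q_k^*}^2+\theta^{-4}\big(\ell^{-2s}(R_k^0)^2+\ell^{-s}R_k^2\big).
\end{equation}
We denote by $E_\ell(g,v)$ the part of $D$ covered by cells that are resolved or not interior.
\end{definition}

On a resolved cell, $v$ has a substantial gradient and nearly solves the homogeneous equation. If the conductivity is raised there, a true solution responds at long distances, but a local map cannot. The next lemma makes this precise. Fix $b\in C_c^\infty((-1,1)^d)$ with $0\le b\le1$ and $b=1$ on $[-1/2,1/2]^d$, and let $b_k(x)=b(x/\ell-k)$.

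\begin{lemma}\label{lem:recip}
Let $\Phi$ be $\ell$-local, $g\in C(\overline D)$, $\delta>0$ and $\tilde g=g+\delta b_k$. If $Q_k$ is resolved for both $(g,\Phi(g))$ and $(\tilde g,\Phi(\tilde g))$, then $\delta\le C\theta\ell^s$.
\end{lemma}

The proof is in Appendix \ref{app:recip}.

\paragraph{Number of resolved cells}
Under \eqref{rough}, the field $g$ contains an independent bump of height about $\ell^s$ on each cell. By Lemma \ref{lem:recip}, a fixed local map therefore resolves a given cell with probability $O(\theta)$. The encoder chooses $z$ after seeing $g$, but this cannot improve the proportion of resolved cells much in any region with far more than $n$ cells.

\begin{lemma}\label{lem:count}
Assume \eqref{rough}. For each $\theta$ there is $C_\theta$ with the following property. Let $(\Phi_z)$ be a decoder of range $\rho\le\ell$ and capacity $n$. Let $m\in\mathbb N$ satisfy $m^d\ge C_\theta n$ and $H:=m\ell\le1$, and group the cells into a grid of cubes $S$ of side $H$. Then, with probability at least $1-CH^{-d}\exp(-c\theta^2m^d)$,
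\[
|E_\ell(g,\Phi_z(g))\cap S|\le C\theta|S|\qquad\text{for all }S\text{ and all }z\in\ZZ .
\]
\end{lemma}

The proof is in Appendix \ref{app:count}.

\paragraph{Collapse of the networks}
The energy of a function with a moderate residual cannot concentrate on a set of low density. To state this, we write
\[
\DD_\ell=\sum_{Q_k\text{ interior}}\big(\ell^{-2s}(R_k^0)^2+\ell^{-s}R_k^2\big).
\]

\begin{lemma}\label{lem:energy}
Let $s+t\le1$, $\|g\|_\infty\le G$, $v\in V_h$ and $r=A_gv$.
\begin{enumerate}
\item[(a)] There is a constant $\theta_0>0$ such that, if $\theta\le\theta_0$, $h\le H\le1$ and $|E_\ell(g,v)\cap S|\le\theta_0|S|$ for all cubes $S$ of some grid of side $H$, then
\[
\|\nabla v\|^2\le C\big(H^{2-2t}\|r\|_{-t}^2+\theta^{-4}\DD_\ell\big).
\]
\item[(b)] We have $\DD_\ell\le C\ell^{2(1-s-t)}\|r\|_{-t}^2$. If $s+t=1$, then moreover
$\sum_{j\ge0,\;2^j\ell\le1}\DD_{2^j\ell}\le C\|r\|_{-t}^2$.
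\end{enumerate}
\end{lemma}

This lemma is proved in Appendix \ref{app:energy}. The three lemmas lead to the two main theorems, which are proved in Appendix \ref{app:main}.

\begin{theorem}\label{thm:main}
Assume \eqref{rough} and $s+t\le1$. Let $(\Phi_z)$ be a decoder of range $\rho$ and capacity $n$, with $n\ge\log(1/\rho)$ and $n\rho^d\le1/2$. Put
\[
\varepsilon=\begin{cases}\rho^{1-s-t}+(n\rho^d)^{(1-t)/d},& s+t<1,\\[2pt] |\log(n\rho^d)|^{-1/2},& s+t=1.\end{cases}
\]
Outside an event of probability at most $e^{-n}$, the bound $\|g\|_\infty\le G$ implies
\begin{equation}\label{main}
\|\nabla\Phi_z(g)\|\le C\varepsilon\,\|A_g\Phi_z(g)\|_{-t}\qquad\text{for all }z\in\ZZ .
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:collapse}
Assume \eqref{rough} and $s+t\le1$. Along a sequence $h\to0$, let $\widehat u_h$ satisfy $\sup_h\LL_t(\widehat u_h)<\infty$ and one of the following conditions, in which all parameters may depend on $h$.
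\begin{enumerate}
\item[(a)] $\widehat u_h$ is a network of range $\rho$ and capacity $n$, and $n\rho^d\to0$.
\item[(b)] $\widehat u_h(g)=\Phi_{z(g)}(g)$, with a Borel encoder and $\rho$-local maps $\Phi_z$, $z\in\R^{n_0}$. There is $\Lambda\ge2$ with $n_0\rho^d\log(\Lambda/h)\to0$ such that, with probability tending to one, $|z(g)|_\infty\le\Lambda$ and $z\mapsto\Phi_z(g)$ is $\Lambda$-Lipschitz from $([-\Lambda,\Lambda]^{n_0},|\cdot|_\infty)$ to $H^1_0(D)$.
\end{enumerate}
Then $\|\nabla\widehat u_h(g)\|\to0$ in probability. If $f\ne0$, the relative errors in $H^1_0(D)$ and in $L^2(D)$ tend to $1$ in probability.
\end{theorem}

The bound on the loss holds for every network that does at least as well as the zero network, and hence for global minimizers over any class containing zero. Consider an FNO of bounded depth with a Lipschitz activation, whose size and weights are bounded by a power of $1/h$. Then $\Lambda$ can be taken to be a power of $1/h$, and collapse occurs whenever $n_0=o(N/\log N)$.

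\begin{remark}
Inequality \eqref{main} holds for all $z$ at once, so optimizing the latent variable separately for each input does not help. Adding a supervised term of fixed weight to $\LL_t$ does not help either, since $\LL_t$ remains bounded at minimizers. Theorem \ref{thm:collapse} also holds for $-\mathrm{div}(a\nabla u)+\mathcal F(u)=f$, with the corresponding residual, if $\|\mathcal F(v)\|\le C\|\nabla v\|$. Indeed, such a term is absorbed into the left side of \eqref{main} once $\varepsilon$ is small. This covers bounded convection and reaction terms.
\end{remark}

\section{Further results and sharpness}\label{sec:further}

We first give two refinements for networks with an affine output layer, as in Remark \ref{rem:arch}(a). We then show that neither threshold in Theorem \ref{thm:collapse} can be substantially improved.

\subsection{The exact width of FEONet}

Theorem \ref{thm:collapse} rules out widths $o(N)$. On the other hand, an output space of dimension $N$ contains $u_h(g)$ for every $g$. The following theorem closes the gap.

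\begin{theorem}\label{thm:width}
Assume \eqref{rough}, $s+t<1$, and $f\ne0$ almost everywhere. For each $\delta\in(0,1)$ there are $c_\delta,h_\delta>0$ with the following property. If $h\le h_\delta$ and $W\subset V_h$ is a subspace with $\dim W\le(1-\delta)N$, then with probability at least $c_\delta$,
\begin{equation}\label{width}
\|\nabla(v-u(g))\|+h^{1-s-t}\|A_gv\|_{-t}\ge c_\delta\qquad\text{for all }v\in W .
\end{equation}
Consequently, if FEONets with last hidden layers of width $n(h)$ have bounded loss $\LL_t$ and converge to $u$ in $L^2(D)$ in probability, then $\liminf_{h\to0}n(h)/N(h)\ge1$.
\end{theorem}

The proof is in Appendix \ref{app:width}.

\subsection{Finitely many input samples}

With $M$ input samples, an output space of dimension $\min\{M,N\}$ can contain all their finite element solutions, so the empirical loss can vanish. Well below this dimension, the network collapses even on its own training inputs.

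\begin{theorem}\label{thm:emp}
Assume \eqref{rough} and $s+t\le1$. Let $h\to0$, and let $n=n(h)\ge1$ and $M=M(h)$ satisfy $n/\min\{M,N\}\to0$. Let $g_1,\dots,g_M$ be independent copies of $g$. Let $v_1,\dots,v_M\in V_h$ be Borel functions of the whole sample that span a space of dimension at most $n$ and satisfy
\[
\frac1M\sum_{i=1}^M\|A_{g_i}v_i-f\|_{-t}^2\le L_0
\]
for a constant $L_0$. Then $\frac1M\sum_{i=1}^M\min\{1,\|\nabla v_i\|\}\to0$ in probability.
\end{theorem}

No restriction is placed on the complexity of the hidden layers. The proof is in Appendix \ref{app:emp}.

\subsection{Sharpness of the two thresholds}

\begin{theorem}\label{thm:sharp}
Let $0\le t\le1$.
\begin{enumerate}
\item[(a)] For every choice of $\rho=\rho(h)\in[h,1]$ there are networks $\widehat u_h$ of range $\rho$ and capacity $n$ such that $n\rho^d\le C\log^{2d+2}(2/h)$ and $\LL_t(\widehat u_h)\to0$ as $h\to0$.
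\item[(b)] Suppose that $D$ is convex and that $g\in C^\tau(\overline D)$ almost surely for some $\tau>1-t$. Then there are subspaces $W_{n,h}\subset V_h$ of dimension at most $n$ such that
\[
\lim_{n\to\infty}\ \sup_h\ \E\min_{v\in W_{n,h}}\|A_gv-f\|_{-t}^2=0 .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:sharp}. By \eqref{stab}, if $h\to0$ and the loss tends to zero, then the networks converge to $u$ in $H^1_0(D)$ in probability. A Mat\'ern field of smoothness $s$ has paths in $C^\tau$ for every $\tau<s$, so (b) applies whenever $s+t>1$. In particular, for such a field with $s\le1$ on a convex domain, let $n\to\infty$ with $n=o(N)$, and minimize over all maps with values in an $n$-dimensional subspace. The minimizers of $\LL_1$ then converge to the solution, while the minimizers of $\LL_0$ over the same class converge to zero.

\section{Conclusions}\label{sec:concl}

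For rough coefficients, residual training requires either a sufficiently weak norm, $t>1-s$, or a network that carries at least a fixed amount of global information per receptive field. If both requirements fail, exact optimization returns the zero operator in the limit. In particular, a fixed resolution-independent architecture of the kinds in Remark \ref{rem:arch} cannot be trained with the plain residual loss on arbitrarily fine meshes. This gives a reason to precondition the loss that is separate from the speed of optimization.

The results have limitations. They are asymptotic, and we have not estimated the constants. They concern the diffusion coefficient as input, so they do not explain the fine-mesh experiment in \cite{HKL}, where the force is the input. Theorem \ref{thm:sharp} concerns the class of Definition \ref{def:net} and does not bound the cost of the encoder. The lower bounds do not apply to energy or first-order system losses. Two-phase coefficients, for which $\psi$ is a step function, and the correct logarithmic factor in the threshold for $n\rho^d$ remain open.

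\appendix
\section{Proof of theoretical results}\label{app}

We write $I_h$ for nodal interpolation of degree $q$. By equivalence of norms on the reference element, $\|\nabla I_hw\|_T\le C\|\nabla w\|_T$ whenever $w$ is a polynomial of degree at most $q+1$ on an element $T$.

\subsection{Local reciprocity}\label{app:recip}

\begin{proof}[Proof of Lemma \ref{lem:recip}]
Write $v=\Phi(g)$, $a=\psi(g)$ and $r=A_gv$, and use a tilde for the same objects built from $\tilde g$. By locality, $w=\tilde v-v$ and $\tilde a\nabla\tilde v-a\nabla v$ vanish outside $Q_k(2)$.

We first construct a test function. Take a cutoff with values in $[0,1]$ and Lipschitz constant $1/\ell$ that equals one on $Q_k(3)$ and vanishes outside $Q_k(4)$. Let $\eta$ be its piecewise linear interpolant on $\mathcal T_h$. Since $h\le\ell$, we have $\eta=1$ on each element meeting $Q_k(2)$, and each element on which $\eta\not\equiv0$ lies in $Q_k^*$. Let $\mu$ be the mean of $\tilde v$ over $Q_k^*$, and set
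\[
\chi_0=I_h\big(\eta(\tilde v-\mu)\big),\qquad \chi=\chi_0-\frac{\int\chi_0}{\int\eta}\,\eta .
\]
Poincar\'e's inequality gives $\|\nabla\chi_0\|\le C\|\nabla\tilde v\|_{Q_k^*}$. Also $|\int\chi_0|\le C\ell^{1+d/2}\|\nabla\chi_0\|$, $\int\eta\ge\ell^d$ and $\|\nabla\eta\|\le C\ell^{d/2-1}$. Thus $\chi\in V_h$ is supported in $Q_k^*$ and satisfies
\[
\int\chi=0,\qquad \nabla\chi=\nabla\tilde v\ \text{ on }Q_k(2),\qquad\|\nabla\chi\|\le C\|\nabla\tilde v\|_{Q_k^*}.
\]
It follows that
\begin{equation}\label{identity}
(\tilde r-r)(\chi)-r(w)=\int(\tilde a\nabla\tilde v-a\nabla v)\cdot\nabla\tilde v-\int a\nabla v\cdot\nabla w
=\int(\tilde a-a)|\nabla\tilde v|^2+\int a|\nabla w|^2 .
\end{equation}

Both $|g|$ and $|\tilde g|$ are at most $G$ on $Q_k^*$. Hence $\delta\le2G$, $a\ge c$ on $Q_k^*$, and $\tilde a-a\ge c\delta$ on $Q_k$. Moreover $\tilde a\ge a$ everywhere. With $X=\|\nabla v\|_{Q_k}$ and $\tilde X=\|\nabla\tilde v\|_{Q_k}$, identity \eqref{identity} yields
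\[
c\delta\tilde X^2+c\|\nabla w\|^2\le C(R_k^0+\tilde R_k^0)\|\nabla\tilde v\|_{Q_k^*}+R_k\|\nabla w\| .
\]
Using Young's inequality, $X^2\le2\tilde X^2+2\|\nabla w\|^2$ and $\delta\le2G$, we obtain
\[
\delta(X^2+\tilde X^2)\le C(R_k^0+\tilde R_k^0)\|\nabla\tilde v\|_{Q_k^*}+CR_k^2 .
\]
By \eqref{resolved}, we have $X>0$ and
\[
R_k^0+\tilde R_k^0\le\theta^2\ell^s(X+\tilde X),\qquad\|\nabla\tilde v\|_{Q_k^*}\le\tilde X/\theta,\qquad R_k^2\le\theta^4\ell^sX^2 .
\]
Therefore $\delta(X^2+\tilde X^2)\le C\theta\ell^s(X^2+\tilde X^2)$, which proves the lemma.
\end{proof}

\subsection{Number of resolved cells}\label{app:count}

We need three tools. The first extracts independent bumps from $g$.

\begin{lemma}\label{lem:split}
Assume \eqref{rough} and let $0<\ell\le1$. Let $b_1,\dots,b_K\in C_c^\infty(D)$ have supports of diameter at most $C\ell$ with bounded overlap, and satisfy $|\partial^\alpha b_k|\le C_\alpha\ell^{-|\alpha|}$. There is $c_0>0$, independent of $\ell$ and $K$, such that with $\sigma=c_0\ell^s$ the field $g$ has the same law as
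\[
g_0+\sigma\sum_{k=1}^K\xi_kb_k ,
\]
where the $\xi_k$ are independent standard normal variables and $g_0$ is a continuous field independent of them.
\end{lemma}

\begin{proof}
For integers $j\ge0$, bounded overlap gives $\|\sum y_kb_k\|_{H^j(\R^d)}\le C\ell^{d/2-j}|y|$ for $y\in\R^K$. By the interpolation inequality, this also holds for $j=s+d/2$. So \eqref{rough} shows that $y\mapsto\sigma\sum y_kb_k$ is a contraction from $\R^K$ to $\mathcal H$ if $c_0$ is small. Let $T$ be its matrix with respect to an $\mathcal H$-orthonormal basis $(e_i)$ of its range. We can write $g=g^\perp+\sum\gamma_ie_i$, where $\gamma$ is a standard normal vector independent of $g^\perp$ \cite{Bog}. Finally, $\gamma$ has the law of $(I-TT^{\mathsf T})^{1/2}\gamma'+T\xi$ with independent standard normal vectors $\gamma'$ and $\xi$.
\end{proof}

The second is the usual Rademacher bound, adapted to local dependence.

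\begin{lemma}\label{lem:rad}
Let $(\xi_i)$ be finitely many independent random variables. Let $F_{z,k}(\xi)\in\{0,1\}$, where $z$ runs over a countable set and $k$ takes at most $K$ values. Suppose that $F_{z,k}$ depends only on $(\xi_i)_{i\in I_k}$, that $|I_k|\le\nu$, and that each $i$ lies in at most $\nu$ sets $I_k$. Suppose also that $\E F_{z,k}\le p$, and that for each $\xi$ the vector $(F_{z,k}(\xi))_k$ takes at most $\Pi$ values as $z$ varies. Then, for $\theta>0$,
\[
\PP\Big(\sup_z\sum_kF_{z,k}>(p+\theta)K+2\nu^2\sqrt{2K\log\Pi}\Big)\le\exp(-2\theta^2K/\nu^3).
\]
\end{lemma}

\begin{proof}
Each $I_k$ meets fewer than $\nu^2$ of the others. So the indices $k$ split into $\nu^2$ classes, within each of which the sets $I_k$ are disjoint. Within a class the summands are independent. Symmetrization with random signs $\epsilon_k$ and the maximal inequality for finitely many sub-Gaussian variables \cite{BLM} give, for the sum over one class,
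\[
\E\sup_z\sum_k(F_{z,k}-\E F_{z,k})\le2\,\E\sup_z\sum_k\epsilon_kF_{z,k}\le2\sqrt{2K\log\Pi}.
\]
Hence the supremum in the statement has expectation at most $pK+2\nu^2\sqrt{2K\log\Pi}$. It depends on at most $\nu K$ variables, and each of them changes it by at most $\nu$. The bounded differences inequality \cite{BLM} completes the proof.
\end{proof}

The third is Warren's theorem \cite{War}, in the form given in \cite{GJ}.

\begin{theorem}\label{thm:warren}
Let $K\ge P\ge1$. A list of $K$ real polynomials of degree at most $j\ge1$ in $P$ variables realizes at most $(8ejK/P)^P$ sign vectors in $\{-1,0,1\}^K$.
\end{theorem}

\begin{proof}[Proof of Lemma \ref{lem:count}]
Apply Lemma \ref{lem:split} to the bumps $b_k$ of the interior cells, and condition on $g_0$. Fix a cube $S$ and put $K=m^d$. For an interior cell $Q_k\subset S$, let $F_{z,k}$ be the indicator that $Q_k$ is resolved for $(g,\Phi_z(g))$. In case (ii) of Definition \ref{def:net} it suffices to consider rational $z$, because \eqref{resolved} is a strict inequality.

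The variable $F_{z,k}$ depends only on the values of $g$ in $Q_k(6)$, and hence only on the $\xi_j$ with $|j-k|_\infty\le6$. So we may take $\nu=13^d$. If $z$ and all $\xi_j$ with $j\ne k$ are fixed, Lemma \ref{lem:recip} shows that the set of $\xi_k$ with $F_{z,k}=1$ has diameter at most $C\theta\ell^s/\sigma$. The normal density is bounded, so $\E F_{z,k}\le C\theta$.

In case (i) we have $\Pi\le e^n$. In case (ii), for fixed $g$, each $F_{z,k}$ is determined by the sign of a quadratic form in $z$, and Theorem \ref{thm:warren} applies. In both cases $\log\Pi\le n\log(16eK/n)$ when $K\ge n$. If $K\ge C_\theta n$ with $C_\theta$ large, then $2\nu^2\sqrt{2K\log\Pi}\le\theta K$. By Lemma \ref{lem:rad}, outside an event of probability $\exp(-c\theta^2K)$, at most $C\theta K$ cells in $S$ are resolved, simultaneously for all $z$.

If a cell $Q_k$ meets $D$ and is not interior, then $Q_k^*$ meets $\partial D$. Since $\partial D$ lies in finitely many hyperplanes, $S$ contains at most $Cm^{d-1}$ such cells. This is at most $\theta K$ after enlarging $C_\theta$. A union bound over the at most $CH^{-d}$ cubes that meet $D$ finishes the proof.
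\end{proof}

\subsection{From the cells to the domain}\label{app:energy}

For $h\le H\le1$, take a shape-regular, quasi-uniform triangulation of $D$ with mesh size comparable to $H$. Let $\Pi_H$ be the Scott--Zhang operator onto its piecewise linear functions, and let $\Pi_h$ be the one onto $V_h$. These operators preserve zero boundary values, are locally stable in the $W^{1,1}$ and $H^1$ seminorms, and approximate to first order in $L^2$ \cite{SZ}. So $P_H=\Pi_h\Pi_H:V_h\to V_h$ has rank at most $CH^{-d}$ and satisfies
\begin{equation}\label{PH}
\|v-P_Hv\|\le CH\|\nabla v\|,\qquad
\|\nabla P_Hv\|^2\le CH^{-d}\sum_T\|\nabla v\|_{L^1(\omega_T)}^2\le C\|\nabla v\|^2 .
\end{equation}
Here $T$ runs over the coarse elements and $\omega_T$ is the patch of $T$. We used that $\nabla\Pi_Hv$ is constant on $T$.

\begin{proof}[Proof of Lemma \ref{lem:energy}]
(a) By \eqref{interp} and \eqref{PH}, $|v-P_Hv|_t\le CH^{1-t}\|\nabla v\|$. The identity $B_g[v,v]=r(v-P_Hv)+B_g[v,P_Hv]$ therefore gives
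\[
\|\nabla v\|\le CH^{1-t}\|r\|_{-t}+C\|\nabla P_Hv\| .
\]
Put $E=E_\ell(g,v)$. Each patch meets a bounded number of cubes $S$, so $|E\cap\omega_T|\le C\theta_0H^d$. Splitting the $L^1$ norms in \eqref{PH} over $E$ and its complement and using Cauchy--Schwarz, we get
\[
\|\nabla P_Hv\|^2\le C\theta_0\|\nabla v\|^2+C\|\nabla v\|_{D\setminus E}^2 .
\]
The set $D\setminus E$ is covered by interior cells on which \eqref{resolved} fails. Since the $Q_k^*$ have bounded overlap,
\[
\|\nabla v\|_{D\setminus E}^2\le C\theta^2\|\nabla v\|^2+\theta^{-4}\DD_\ell .
\]
The constants do not depend on $\theta$ or $\theta_0$. For small $\theta_0$, the multiples of $\|\nabla v\|^2$ can be absorbed.

(b) By the Riesz theorem there are $\phi_k\in V_h$, supported in $Q_k^*$, with $r(\phi_k)=\|\nabla\phi_k\|^2=R_k^2$. Put $\phi=\sum\phi_k$ and $y^2=\sum R_k^2$. Bounded overlap and Friedrichs' inequality give $\|\nabla\phi\|\le Cy$ and $\|\phi\|\le C\ell y$. Thus $y^2=r(\phi)\le C\ell^{1-t}y\|r\|_{-t}$, that is,
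\begin{equation}\label{sumR}
\sum_kR_k^2\le C\ell^{2-2t}\|r\|_{-t}^2 .
\end{equation}
Since $R_k^0\le R_k$ and $\ell\le1$, the first claim follows.

Now let $s+t=1$ and $\ell_j=2^j\ell\le1$. By \eqref{sumR}, the terms involving $R_k$ contribute at most $C\|r\|_{-t}^2\sum_j\ell_j^s\le C\|r\|_{-t}^2$. Let $y_j^2=\sum_k(R_k^0)^2$, computed at scale $\ell_j$. It remains to bound $Y^2=\sum_j\ell_j^{2t-2}y_j^2$.

At scale $\ell_j$, choose $\phi_{jk}\in V_h$ supported in $Q_k^*$, with mean zero and $r(\phi_{jk})=\|\nabla\phi_{jk}\|^2=(R_k^0)^2$. Put $\phi_j=\sum_k\phi_{jk}$, so that $r(\phi_j)=y_j^2$ and $\|\nabla\phi_j\|\le Cy_j$. For a Schwartz function $\chi$ with mean $\chi_k$ over $Q_k^*$,
\[
\Big|\int\phi_j\chi\Big|\le\sum_k\|\phi_{jk}\|\,\|\chi-\chi_k\|_{Q_k^*}\le C\ell_j^2y_j\|\nabla\chi\|_{\R^d}.
\]
By duality, $\|\,|\zeta|^{-1}\widehat\phi_j\|_{\R^d}\le C\ell_j^2y_j$. With $w_j(\zeta)=(\ell_j|\zeta|)^2+(\ell_j|\zeta|)^{-2}$, we conclude that
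\[
\int w_j|\widehat\phi_j|^2\le C\ell_j^2y_j^2 .
\]
Because $0\le t<1$ and the scales are dyadic, $\sum_j(\ell_j|\zeta|)^{2t}/w_j(\zeta)\le C$ for all $\zeta\neq0$. For $\phi=\sum_j\ell_j^{2t-2}\phi_j$, Cauchy--Schwarz in $j$ now gives
\[
|\phi|_t^2=\int\Big|\sum_j(\ell_j|\zeta|)^t\,\ell_j^{t-2}\widehat\phi_j\Big|^2\le C\sum_j\ell_j^{2t-4}\int w_j|\widehat\phi_j|^2\le CY^2 .
\]
Hence $Y^2=r(\phi)\le CY\|r\|_{-t}$, which proves the second claim.
\end{proof}

\subsection{Collapse of the networks}\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $\theta\le\theta_0$ so small that the density $C\theta$ in Lemma \ref{lem:count} is at most $\theta_0$. Let $m=\lceil(C_1n)^{1/d}\rceil$ with $C_1\ge C_\theta$. Put $\ell_j=2^j\rho$ and $H_j=m\ell_j$, and let $J$ be the number of integers $j\ge0$ with $H_j\le1$. The conclusion of Lemma \ref{lem:count} holds at all these scales, outside an event of probability at most
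\[
C\sum_{j<J}H_j^{-d}\exp(-c\theta^2m^d)\le C\rho^{-d}\exp(-c\theta^2C_1n).
\]
Since $n\ge\max\{1,\log(1/\rho)\}$, this is at most $e^{-n}$ for a large constant $C_1$.

Take $g$ outside this event with $\|g\|_\infty\le G$. Let $v=\Phi_z(g)$ and $r=A_gv$. By Lemma \ref{lem:energy}(a),
\begin{equation}\label{scale}
\|\nabla v\|^2\le C\big(H_j^{2-2t}\|r\|_{-t}^2+\DD_{\ell_j}\big),\qquad0\le j<J .
\end{equation}

Suppose that $s+t<1$. If $J\ge1$, then \eqref{main} follows from \eqref{scale} with $j=0$ and Lemma \ref{lem:energy}(b). If $J=0$, then $\varepsilon\ge c$, and \eqref{main} follows from \eqref{stab}.

Suppose that $s+t=1$. We add the $J$ inequalities \eqref{scale} and the square of the first inequality in \eqref{stab}. Since $\sum_{j<J}H_j^{2-2t}\le C$, Lemma \ref{lem:energy}(b) gives
\[
(J+1)\|\nabla v\|^2\le C\|r\|_{-t}^2 .
\]
Finally $J\ge\log_2(1/(m\rho))$, so $|\log(n\rho^d)|\le C(J+1)$.
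\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:collapse}]
(a) Since $n\ge1$, we have $\rho\to0$. A decoder of capacity $n$ can be regarded as one of any larger capacity. So we may assume that $n\ge\log(1/\rho)$ and still $n\rho^d\to0$. For $\delta>0$, Theorem \ref{thm:main} and Markov's inequality give
\[
\PP(\|\nabla\widehat u_h\|>\delta)\le\PP(\|g\|_\infty>G)+e^{-n}+C\varepsilon^2\delta^{-2}\big(\LL_t(\widehat u_h)+\|f\|^2\big).
\]
Let $h\to0$ and then $G\to\infty$.

(b) The cube $[-\Lambda,\Lambda]^{n_0}$ has an $(h/\Lambda)$-net $\ZZ$ with at most $(2\Lambda^2/h)^{n_0}$ points. The family $(\Phi_z)_{z\in\ZZ}$ is a decoder whose capacity, enlarged as in (a), satisfies $n\rho^d\to0$. With probability tending to one, some $z\in\ZZ$ satisfies $\|\nabla(\widehat u_h(g)-\Phi_z(g))\|\le h$. If also $\|g\|_\infty\le G$ and \eqref{main} holds, the second inequality in \eqref{stab} yields
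\[
\|\nabla\widehat u_h\|\le h+C\varepsilon\big(\|A_g\widehat u_h\|_{-t}+1\big).
\]
We conclude as in (a). The statement on relative errors follows because $u(g)\ne0$ for every $g$ when $f\ne0$.
\end{proof}

\subsection{The exact width}\label{app:width}

\begin{proof}[Proof of Theorem \ref{thm:width}]
In this proof, constants may also depend on $\delta$ and $f$.

\emph{Step 1: a large space of oscillating test functions.}
Let $\bar u=u(0)$, so that $-\psi(0)\Delta\bar u=f$. Since $\bar u\in H^2_{\rm loc}(D)$, its Hessian vanishes almost everywhere on $\{\nabla\bar u=0\}$. As $f\ne0$ almost everywhere, this set has measure zero.

Partition $\R^d$ into cubes of side $Kh$. Let $p$ be the piecewise constant vector field formed by the means of $\nabla\bar u$ over these cubes. For fixed $K$, we have $p\to\nabla\bar u$ in $L^2$ as $h\to0$. Let $X_0$ be spanned by the nodal basis functions whose support lies in a single cube on which $|p|\ge\gamma$. For small $h$, the number of remaining basis functions is at most
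\[
CN\big(K^{-1}+|D\cap\{|p|<\gamma\}|\big)\le CN\big(K^{-1}+|D\cap\{|\nabla\bar u|\le2\gamma\}|+o(1)\big),
\]
with $C$ independent of $K$ and $\gamma$. We fix $K$ large and $\gamma>0$ small so that $\dim X_0\ge(1-\delta/2)N$ for small $h$.

Every $\chi\in X_0$ vanishes on the boundaries of the cubes. The one-dimensional Friedrichs inequality in the direction of $p$ gives $\|\chi\|\le Ch\|p\cdot\nabla\chi\|$, and likewise $\|\chi\|\le Ch\|\nabla\chi\|$. By the inverse inequality and \eqref{interp},
\begin{equation}\label{X0}
\|\nabla\chi\|\le C\|p\cdot\nabla\chi\|,\qquad|\chi|_t\le Ch^{1-t}\|\nabla\chi\|\qquad(\chi\in X_0).
\end{equation}
Moreover, $p\cdot\nabla\chi$ is a polynomial of degree at most $q-1$ on each element.

\emph{Step 2: independent bumps inside the elements.}
In the interior of the reference element, choose a unisolvent set of points for polynomials of degree $q-1$. Choose smooth bumps with values in $[0,1]$ and small disjoint supports around these points, so that integration against the bumps is still unisolvent. Mapping them to all elements gives bumps $b_j$ with disjoint supports. By scaling,
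\begin{equation}\label{frame}
\sum_j\Big(\int b_jP\Big)^2\ge ch^d\|P\|^2
\end{equation}
for every piecewise polynomial $P$ of degree at most $q-1$. By Lemma \ref{lem:split}, we may write $g=g_0+\sigma\Xi$, with $\Xi=\sum\xi_jb_j$ and $\sigma=c_0h^s$.

\emph{Step 3: a random test function.}
Condition on $g_0$, and set
\[
X=\{\chi\in X_0:B_{g_0}[v,\chi]=0\text{ for all }v\in W\}.
\]
Then $\dim X\ge\delta N/2$. Define $\phi\in X$ by
\begin{equation}\label{defphi}
\int\nabla\phi\cdot\nabla\chi=\int\Xi\,p\cdot\nabla\chi\qquad\text{for all }\chi\in X .
\end{equation}
This function is linear in $\xi$. Let $(e_i)$ be an orthonormal basis of $X$ for the Dirichlet inner product. By \eqref{frame} and \eqref{X0},
\[
\mu^2:=\E_\xi\|\nabla\phi\|^2=\sum_{i,j}\Big(\int b_j\,p\cdot\nabla e_i\Big)^2\ge ch^d\dim X\ge2c_1^2 ,
\]
where $c_1>0$ does not depend on $h$, $W$ or $g_0$.

Since $\phi$ is Gaussian, $\E_\xi\|\nabla\phi\|^4\le3\mu^4$. The Paley--Zygmund inequality shows that $\|\nabla\phi\|^2\ge\mu^2/2$ with probability at least $1/12$. At each point $\E_\xi\Xi^2\le1$, so Cauchy--Schwarz and Gaussian fourth moments give $\E_\xi\|\Xi\nabla\phi\|^2\le3\mu^2$. Hence $\|\Xi\nabla\phi\|^2>72\mu^2$ with probability at most $1/24$. With conditional probability at least $1/24$, we therefore have
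\begin{equation}\label{goodphi}
\|\nabla\phi\|\ge c_1,\qquad\|\Xi\nabla\phi\|\le12\|\nabla\phi\| .
\end{equation}

\emph{Step 4: conclusion.}
Let $0<\kappa\le1$. There are $O(h^{-d})$ bumps, so $\sigma\|\Xi\|_\infty\to0$ in probability. A centered Gaussian measure on $C(\overline D)$ gives positive mass to every ball around zero \cite{Bog}. Thus $\PP(\|g_0\|_\infty\le\kappa)\ge\PP(\|g\|_\infty\le\kappa/2)-o(1)$ is bounded away from zero. For small $h$, it follows that \eqref{goodphi}, $\|g_0\|_\infty\le\kappa$ and $\sigma\|\Xi\|_\infty\le\kappa$ hold together with probability at least some $c(\kappa)>0$.

On this event, $\psi(g)-\psi(g_0)=\sigma\lambda\Xi$, where the function $\lambda$ takes values in $\psi'([-2\kappa,2\kappa])$. For $v\in W$, the definition of $X$ and \eqref{defphi} give
\[
\sigma^{-1}B_g[v,\phi]=\int\lambda\Xi\,\nabla v\cdot\nabla\phi=\psi'(0)\|\nabla\phi\|^2+\int\big(\lambda\nabla v-\psi'(0)p\big)\cdot\Xi\nabla\phi .
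\]
We divide by $\|\nabla\phi\|$ and use \eqref{X0} and \eqref{goodphi}:
\[
\psi'(0)c_1\le Ch^{1-s-t}\|A_gv\|_{-t}+C\|\nabla(v-u(g))\|+12\|\lambda\nabla u(g)-\psi'(0)p\| .
\]
Here $C$ does not depend on $\kappa$. We have $\|\nabla(u(g)-\bar u)\|\le C\kappa$, the function $\psi'$ is continuous, and $p\to\nabla\bar u$. So the last term is at most $\psi'(0)c_1/2$ once $\kappa$ is fixed small enough and $h$ is small. This proves \eqref{width}.

For the last assertion, let $e=\widehat u_h-u_h$. When $\|g\|_\infty\le G$, coercivity and \eqref{interp} give
\[
\|\nabla e\|^{2-t}\le C\|A_g\widehat u_h-f\|_{-t}\|e\|^{1-t}.
\]
Also $u_h\to u$ in $H^1_0(D)$ for every $g$. So a bounded loss and convergence in $L^2(D)$ imply convergence in $H_0^1(D)$, in probability. The left side of \eqref{width} at $v=\widehat u_h(g)$ then tends to zero in probability. This is impossible along a subsequence with $n(h)+1\le(1-\delta)N(h)$.
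\end{proof}

\subsection{Finitely many input samples}\label{app:emp}

\begin{proof}[Proof of Theorem \ref{thm:emp}]
Assumption \eqref{rough} remains true when $s$ is increased, so we may take $s=1-t$. Fix $G$ and a small $\theta$. Let $J=\lceil\theta^{-5}\rceil$ and $\ell_j=2^jh$ for $0\le j<J$.

Every tuple spanning a space of dimension at most $n$ has the form $v_i=\sum_{l=1}^nz_{il}w_l$ with $w_l\in V_h$. It is thus described by $P=n(M+N)$ real parameters. Fix $j$, apply Lemma \ref{lem:split} at scale $\ell_j$ to each $g_i$ independently, and condition on the remainders. For each of the $K\simeq2^{-jd}MN$ pairs $(i,k)$ with $Q_k$ interior, consider the indicator that $Q_k$ is resolved for $(g_i,v_i)$.

For fixed parameters, $v_i$ does not depend on the input and is in particular local. As in the proof of Lemma \ref{lem:count}, each indicator has mean at most $C\theta$, we may take $\nu=13^d$, and rational parameters suffice. For a fixed sample, each indicator is determined by the sign of a polynomial of degree at most four in the parameters. Since $P/K\to0$, Theorem \ref{thm:warren} gives $(\log\Pi)/K\to0$. The cells that are not interior cover a part of $D$ of measure $O(\ell_j)$. Write $E_{ij}=E_{\ell_j}(g_i,v_i)$. By Lemma \ref{lem:rad}, with probability tending to one,
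\[
\frac1M\sum_{i=1}^M|E_{ij}|\le C\theta\qquad\text{for all }j<J\text{ and all such tuples}.
\]

On this event, Markov's inequality shows that $J^{-1}\sum_j|E_{ij}|\le\theta^{1/2}$ for all but $C\theta^{1/2}M$ indices $i$. For each of these $i$, at least $J/2$ scales satisfy $|E_{ij}|\le2\theta^{1/2}$. Let $H=\theta^{1/(4d)}$. At these scales, $E_{ij}$ has density at most $2\theta^{1/4}\le\theta_0$ in every cube of side $H$. If $\|g_i\|_\infty\le G$, we average Lemma \ref{lem:energy}(a) over these scales and apply Lemma \ref{lem:energy}(b):
\[
\|\nabla v_i\|^2\le C\big(H^{2s}+\theta^{-4}J^{-1}\big)\|A_{g_i}v_i\|_{-t}^2\le C\theta^{s/(2d)}\|A_{g_i}v_i\|_{-t}^2 .
\]
Consequently,
\[
\frac1M\sum_i\min\{1,\|\nabla v_i\|\}\le\frac{\#\{i:\|g_i\|_\infty>G\}}{M}+C\theta^{1/2}+C\theta^{s/(4d)}\big(L_0+\|f\|^2\big)^{1/2}.
\]
As $h\to0$ we have $M\to\infty$, so the first term tends to $\PP(\|g\|_\infty>G)$ in probability. Now let $\theta\to0$ and then $G\to\infty$.
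\end{proof}

\subsection{Sharpness}\label{app:sharp}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(a)]
Let $L=\lceil\log^2(2/h)\rceil$ and $H=\rho/(4\sqrt d\,L)$. If $H<h$, then $N\le CL^d\rho^{-d}$, and we take $\widehat u_h=u_h$, which has capacity $N$.

Suppose that $H\ge h$. Let $V^{\rm c}$ be the range of the operator $P_H$ in \eqref{PH}. For $k\in\mathbb Z^d$, let $V^k$ consist of the functions in $V_h$ supported in the patch $Hk+[-2H,2H]^d$. Let $\eta_k$ be the piecewise linear interpolants on $\mathcal T_h$ of the tensor product hat functions of the grid $H\mathbb Z^d$. They sum to one on $D$, so
\[
v=P_Hv+\sum_kI_h\big(\eta_k(v-P_Hv)\big)
\]
splits $v\in V_h$ into elements of $V^{\rm c}$ and of the $V^k$. By \eqref{PH}, the squared $H^1$ seminorms of the terms sum to at most $C\|\nabla v\|^2$.

Let $T^{\rm c}$ and $T^k$ be the $B_g$-orthogonal projections onto these subspaces, and put $T=T^{\rm c}+\sum_kT^k$. The stable splitting and the bounded overlap of the patches imply that the spectrum of $T$ lies in $[c\min a/\max a,\,C_0]$, where $C_0$ depends only on $d$. This is the standard additive Schwarz estimate \cite[Chapter 2]{TW}. Consider
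\[
v^0=0,\qquad v^{j+1}=v^j+y^j+C_0^{-1}\sum_kT^k(u_h-v^j),\qquad 0\le j<L,
\]
with free elements $y^j\in V^{\rm c}$. The correction $T^k(u_h-v^j)$ solves a problem on $V^k$ with right side $f-A_gv^j$. It therefore depends only on $g$ and $v^j$ in a patch of diameter $4\sqrt d\,H$. So $v^L$ is $\rho$-local for fixed $(y^j)$, and it is affine in $(y^j)$ for fixed $g$. With one more latent coordinate multiplying the constant term, we obtain a linear decoder of capacity
\[
n\le1+CLH^{-d}\le CL^{d+1}\rho^{-d}.
\]

The choice $y^j=C_0^{-1}T^{\rm c}(u_h-v^j)$ gives $u_h-v^L=(I-T/C_0)^Lu_h$. By \eqref{stab}, for every $g$ there are $C(g),c(g)>0$ with
\[
\|A_gv^L-f\|_{-t}\le C(g)h^{-1}e^{-c(g)L}\to0\qquad\text{as }h\to0.
\]
Let the encoder return the minimum-norm least-squares value of $z$, which is a Borel function of $g$. Its residual obeys the same bound. It is also at most $C\|f\|$, by comparison with $z=0$. Dominated convergence gives $\LL_t(\widehat u_h)\to0$.
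\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(b)]
If $t=0$, put $\tau'=1$. If $t>0$, we may assume $\tau<1$, and we fix $\tau'\in(1-t,\tau)$. Let $(a_i)$ be a dense sequence in the set of positive functions in $C^1(\overline D)$. Let $u^i$ and $u_h^i$ be the exact and finite element solutions for the coefficient $a_i$, and put $W_{n,h}=\mathrm{span}\{u_h^1,\dots,u_h^n\}$.

Constants below may depend on $f$ and on positive upper and lower bounds for $a_i$. Since $-\Delta u^i=(f+\nabla a_i\cdot\nabla u^i)/a_i$ and $D$ is convex, $\|u^i\|_{H^2(D)}\le C\|a_i\|_{C^1}$ \cite{Gri}. Also $\|\nabla u^i\|\le C$. Interpolation and C\'ea's lemma give
\[
\|\nabla u^i\|_{H^{1-t}(D)}\le C\|a_i\|_{C^1}^{1-t},\qquad\|\nabla(u^i-u_h^i)\|\le C\big(h\|a_i\|_{C^1}\big)^{1-t}.
\]
With $a=\psi(g)$ and $\beta=a-a_i$, we have for $\phi\in V_h$
\[
(A_gu_h^i-f)(\phi)=\int\beta\,\nabla(u_h^i-u^i)\cdot\nabla\phi+\int\beta\,\nabla u^i\cdot\nabla\phi .
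\]
In the first integral we use the inverse inequality $\|\nabla\phi\|\le Ch^{t-1}|\phi|_t$. For the second, extend $\beta$ and $F=\nabla u^i$ to $\R^d$ with comparable norms. By Plancherel's theorem, the integral is at most $\|\beta F\|_{H^{1-t}(\R^d)}|\phi|_t$. Moreover,
\[
\|\beta F\|_{H^{1-t}}\le C\big(\|\beta\|_\infty\|F\|_{H^{1-t}}+\|\beta\|_{C^{\tau'}}\|F\|_{L^2}\big).
\]
This is the Leibniz rule for $t=0$ and is trivial for $t=1$. For $0<t<1$ it follows from the Slobodeckij form of the norm, since $\tau'>1-t$. Uniformly in $h$, we obtain
\begin{equation}\label{snap}
\|A_gu_h^i-f\|_{-t}\le C\big(\|a-a_i\|_\infty\|a_i\|_{C^1}^{1-t}+\|a-a_i\|_{C^{\tau'}}\big).
\end{equation}

Almost surely, the infimum over $i$ of the right side is zero. For $t=0$ this follows from $a\in C^1(\overline D)$. For $t>0$, extend $a$ and mollify it at scale $\epsilon$. The mollification $a_\epsilon$ is bounded above and below uniformly for small $\epsilon$, and
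\[
\|a-a_\epsilon\|_\infty\|a_\epsilon\|_{C^1}^{1-t}=O(\epsilon^{\tau-(1-t)}),\qquad\|a-a_\epsilon\|_{C^{\tau'}}=O(\epsilon^{\tau-\tau'}).
\]
Both tend to zero, and each $a_\epsilon$ is a $C^1$ limit of functions $a_i$. Finally, the smallest residual over $W_{n,h}$ is bounded by the minimum over $i\le n$ of the right side of \eqref{snap}, and also by a fixed multiple of $\|f\|$. Neither bound depends on $h$, so dominated convergence proves the claim.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BS} I.~Babu\v{s}ka and M.~Suri. On locking and robustness in the finite element method. \emph{SIAM J. Numer. Anal.}, 29, 1992.

\bibitem{BDO} M.~Bachmayr, W.~Dahmen, and M.~Oster. Variationally correct neural residual regression for parametric PDEs: on the viability of controlled accuracy. arXiv:2405.20065, 2024.

\bibitem{Baird} L.~Baird. Residual algorithms: reinforcement learning with function approximation. In \emph{Proc. ICML}, 1995.

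\bibitem{BHKS} K.~Bhattacharya, B.~Hosseini, N.~B. Kovachki, and A.~M. Stuart. Model reduction and neural networks for parametric PDEs. \emph{SMAI J. Comput. Math.}, 7, 2021.

\bibitem{Bog} V.~I. Bogachev. \emph{Gaussian Measures}. American Mathematical Society, 1998.

\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{DBMB} T.~De~Ryck, F.~Bonnet, S.~Mishra, and E.~de~B\'ezenac. An operator preconditioning perspective on training in physics-informed machine learning. In \emph{Proc. ICLR}, 2024.

\bibitem{GJ} P.~W. Goldberg and M.~R. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 18, 1995.

\bibitem{Gri} P.~Grisvard. \emph{Elliptic Problems in Nonsmooth Domains}. Pitman, 1985.

\bibitem{HKL} Y.~Hong, S.~Ko, and J.~Lee. Finite element operator network for solving elliptic-type parametric PDEs. arXiv:2308.04690, 2023.

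\bibitem{HKL2} Y.~Hong, S.~Ko, and J.~Lee. Error analysis for finite element operator learning methods for solving parametric second-order elliptic PDEs. arXiv:2404.17868, 2024.

\bibitem{Ike} M.~Ikehata. Size estimation of inclusion. \emph{J. Inverse Ill-Posed Probl.}, 6, 1998.

\bibitem{KSS} H.~Kang, J.~K. Seo, and D.~Sheen. The inverse conductivity problem with one measurement: stability and estimation of size. \emph{SIAM J. Math. Anal.}, 28, 1997.

\bibitem{KY} R.~Kornhuber and H.~Yserentant. Numerical homogenization of elliptic multiscale problems by subspace decomposition. \emph{Multiscale Model. Simul.}, 14, 2016.

\bibitem{LMK} S.~Lanthaler, S.~Mishra, and G.~E. Karniadakis. Error estimates for DeepONets: a deep learning framework in infinite dimensions. \emph{Trans. Math. Appl.}, 6, 2022.

\bibitem{LS} S.~Lanthaler and A.~M. Stuart. The parametric complexity of operator learning. arXiv:2306.15924, 2023.

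\bibitem{LCE} K.~Lee, K.~Carlberg, and H.~C. Elman. Stochastic least-squares Petrov--Galerkin method for parameterized linear systems. arXiv:1701.01492, 2017.

\bibitem{FNO} Z.~Li, N.~Kovachki, K.~Azizzadenesheli, B.~Liu, K.~Bhattacharya, A.~Stuart, and A.~Anandkumar. Fourier neural operator for parametric partial differential equations. In \emph{Proc. ICLR}, 2021.

\bibitem{PINO} Z.~Li, H.~Zheng, N.~Kovachki, D.~Jin, H.~Chen, B.~Liu, K.~Azizzadenesheli, and A.~Anandkumar. Physics-informed neural operator for learning partial differential equations. arXiv:2111.03794, 2021.

\bibitem{DON} L.~Lu, P.~Jin, G.~Pang, Z.~Zhang, and G.~E. Karniadakis. Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators. \emph{Nat. Mach. Intell.}, 3, 2021.

\bibitem{LZ} T.~Luo and Q.~Zhou. On residual minimization for PDEs: failure of PINN, modified equation, and implicit bias. arXiv:2310.18201, 2023.

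\bibitem{SZ} L.~R. Scott and S.~Zhang. Finite element interpolation of nonsmooth functions satisfying boundary conditions. \emph{Math. Comp.}, 54, 1990.

\bibitem{TW} A.~Toselli and O.~Widlund. \emph{Domain Decomposition Methods: Algorithms and Theory}. Springer, 2005.

\bibitem{PIDON} S.~Wang, H.~Wang, and P.~Perdikaris. Learning the solution operator of parametric partial differential equations with physics-informed DeepONets. \emph{Sci. Adv.}, 7, 2021.

\bibitem{War} H.~E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.}, 133, 1968.

\bibitem{Weg} F.~Wegner. Bounds on the density of states in disordered systems. \emph{Z. Phys. B}, 44, 1981.

\bibitem{WMZ} S.~Wen, S.~Mishra, and M.~Zeinhofer. Preconditioned physics-informed neural operator training. arXiv:2609.36216, 2026.

\end{thebibliography}

\end{document}
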